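# A short proof of Hoffmann's minimax theorem for the diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed at times $i/n$, $i=0,\dots,n$. Its drift has linear growth. Its diffusion coefficient $\sigma^2$ is $\mathscr C^1$, bounded above and away from zero, has a bounded derivative, and lies in a ball of $B_{sp\infty}([0,1])$. The $L_p$ risk is computed conditionally on the local time being at least $\nu\in\,]0,1[$ throughout $[0,1]$. We give a short proof of Hoffmann's theorem that, for a non-degenerate class, the minimax rate is $n^{-s/(1+2s)}$ and his linear wavelet estimator attains it. The proof needs no expansion of the transition density and no approximation of local time. It covers all $s\ge1$ and $1\le p<\infty$, whereas the original lower bound required $s>2$.

*Keywords:* Besov spaces; diffusion processes; local time; minimax estimation; relative entropy; wavelets on the interval

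## 1. Introduction

### 1.1. Motivation

Suppose that $X^{(n)}=(X_0,X_{1/n},\dots,X_1)$ is observed, where

$$
dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,1]. \tag{1.1}
$$

Florens-Zmirou (1993) introduced a kernel estimator of $\sigma^2$ in this model. Hoffmann (1999) found the minimax rate over Besov balls, for an $L_p$ risk conditioned on a lower bound for the local time. He proved the lower bound for $s>2$ and the upper bound for $s>1+1/p$.

Both halves of that proof are long. The lower bound expands the likelihood ratio of the Euler scheme. It then compares this ratio with the true one through the transition density formula of Dacunha-Castelle and Florens-Zmirou (1986), which involves $\sigma''$. The upper bound requires a rate of convergence, in all moments, for an empirical local time.

Later work has mostly treated other risks or models. Comte *et al.* (2007) use penalized least squares for stationary diffusions, and Chorowski (2018) studies reflected diffusions across sampling frequencies. Ella-Mintsa (2025) proves an $L_2$ lower bound over Hölder classes of order greater than 2, again from the transition density formula. Ribordy (2026) bounds the $\chi^2$ divergence between transition densities for $\mathscr C^2$ coefficients, in a multidimensional model with independent paths.

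We prove Hoffmann's theorem for his class, his risk and his estimator, and for every $s\ge1$. None of his intermediate results is used.

### 1.2. Outline

The proof rests on two observations.

(1) With the drift $\frac12\sigma\sigma'$, the solution of (1.1) is an increasing function of $W_t$. One Gaussian integration by parts then bounds the relative entropy of two such samples by $\frac32n\|\sigma/\sigma_0-1\|_\infty^2$. This auxiliary drift costs only a bounded amount of entropy, so Fano's argument gives the lower bound for $b=0$.

(2) The estimator sorts the observations into boxes of width $n^{-s/(1+2s)}$. Between two observations the path moves by roughly $n^{-1/2}$, which is much less. A path that spends enough time in the middle of a box is therefore observed often enough in that box. This pathwise fact replaces the study of the empirical local time.

Since the risk is conditional, we also need the conditioning event to have probability bounded away from zero over the class. Hoffmann (1999, (4.26)) asserts this for $b=0$ without proof. We prove it for all admissible drifts.

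The tools are not new. The estimator, the regression decomposition and the use of a hypercube come from Hoffmann (1999). The change of variable in (1) is Lamperti's transformation, and choosing the drift to make the likelihood explicit is a known device; from memory, it also occurs in Hoffmann (2001). The Gaussian computation is the one in Talagrand's (1996) proof of his transportation inequality. Our form of Fano's argument follows Duchi and Wainwright (2013) and Gerchinovitz *et al.* (2020). Chorowski (2014; 2018) uses the modulus of continuity to compare discrete and continuous occupation measures. Our contribution is to combine these tools so that no expansion is left to control.

### 1.3. Contents

The hypotheses are listed in Section 2 and the results in Section 3. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 comments on the hypotheses. Appendix 1 treats the conditioning event and records the standard facts on wavelets that we use.

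## 2. Statistical model

Fix $x_0\in\mathbb R$, $D=[0,1]$, $\nu\in\,]0,1[$, $s\ge1$ and $1\le p<\infty$. We write $\|\cdot\|_p$ for the norm of $L_p(D)$, $\|\cdot\|_\infty$ for the supremum over $\mathbb R$, and $\|\cdot\|_{sp\infty}$ for a norm of $B_{sp\infty}(D)$ (see Section A.2).

**Assumption 1.** *We have $\sigma>0$ and, for a given $\mathbf M=(M_0,\dots,M_3)$ with $M_0>0$, the function $\sigma^2$ belongs to*

$$
V=\{f\in\mathscr C^1(\mathbb R):\ M_0\le f\le M_1,\ \|f'\|_\infty\le M_2,\ \|f_{|D}\|_{sp\infty}\le M_3\}.
$$

**Assumption 2.** *For a given $\tilde M\ge0$, the drift belongs to the set $\mathscr H(\tilde M)$ of continuous functions such that $b^2(t,x)\le\tilde M^2(1+x^2)$.*

The lower bound also requires the class to be non-degenerate.

**Assumption 3.** *There is $f_0\in V$ with $\inf f_0>M_0$, $\sup f_0<M_1$, $\|f_0'\|_\infty<M_2$ and $\|f_{0|D}\|_{sp\infty}<M_3$.*

Hoffmann uses this implicitly, with $f_0\equiv1$. Section 6.1 shows that it excludes only trivial cases.

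Under Assumptions 1 and 2, equation (1.1) has a unique solution in law, denoted by $P_{\sigma,b}$. Let $L^x$ be the continuous occupation density of $X$, so that $\int_0^1 1_B(X_t)\,dt=\int_BL^x\,dx$ for Borel sets $B$. Put

$$
\Omega_\nu=\Big\{\inf_{x\in D}L^x\ge\nu\Big\},\qquad \delta_n=n^{-s/(1+2s)}.
$$

**Definition 1.** *The risk of an estimator $\hat\sigma_n^2$ is*

$$
R_n(\hat\sigma_n^2)=\sup_{(\sigma^2,b)\in V\times\mathscr H(\tilde M)}\mathrm E_{\sigma,b}\big(\|\hat\sigma_n^2-\sigma^2\|_p^p\ \big|\ \Omega_\nu\big).
$$

Constants denoted by $C$ may change from line to line. They may depend on the fixed quantities above and on the wavelet basis, but never on $n$, $\sigma$, $b$ or the point $x\in D$.

## 3. Main results

### 3.1. Lower bounds

**Proposition 1.** *Let Assumptions 1–3 hold. There is $C_1>0$, independent of $\tilde M$, such that for every $n\ge1$ and every estimator based on $X^{(n)}$,*

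$$
R_n(\hat\sigma_n^2)\ge C_1n^{-sp/(1+2s)}.
$$

### 3.2. Upper bounds

We recall Hoffmann's construction. Choose $j=j_n$ and $h=h_n$, with $1/h$ an integer, such that

$$
2^j\asymp n^{1/(1+2s)},\qquad h\asymp\delta_n. \tag{3.1}
$$

Let $(\varphi_{jk})_k$ be the interior and edge scaling functions of level $j$ on $D$. The orthogonal projection $P_j$ onto their span has kernel $K_j(x,y)=\sum_k\varphi_{jk}(x)\varphi_{jk}(y)$.

Put $N=\lfloor n\nu/2\rfloor$ and $m=\lfloor Nh\rfloor=\lfloor nh\nu/2\rfloor$. For $\lambda=1,\dots,1/h$, define the box $C_\lambda=[(\lambda-1)h,\lambda h[$ and the grid points

$$
z_{\lambda,l}=(\lambda-1)h+l/N,\qquad l=1,\dots,m.
$$

An index $i\in\{0,\dots,n-1\}$ is *retained* if, for some $\lambda$ and some $l\le m$, $X_{i/n}$ is the $l$th observation to fall in $C_\lambda$. We then set $z_i=z_{\lambda,l}$. Let $I$ be the set of retained indices.

**Definition 2.** *With $Y_i=n(X_{(i+1)/n}-X_{i/n})^2$, the wavelet estimator is*

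$$
\hat\sigma_n^2(x)=\frac1N\sum_{i\in I}K_j(x,z_i)Y_i,
$$

*and is zero if $I$ is empty.*

This is the estimator at level $\nu/2$ of Hoffmann (1999, Definition 2), written in kernel form. His stopping times enumerate the retained indices, and a visit that does not occur contributes nothing to the sum.

**Proposition 2.** *Let Assumptions 1 and 2 hold. There is $C_2<\infty$ such that, for every $n\ge1$, the estimator of Definition 2 with the choice (3.1) satisfies*

$$
R_n(\hat\sigma_n^2)\le C_2n^{-sp/(1+2s)}.
$$

**Corollary 1.** *Under Assumptions 1–3, for all $s\ge1$, $1\le p<\infty$ and $0<\nu<1$, the minimax risk is of exact order $n^{-sp/(1+2s)}$, and the wavelet estimator attains this order.*

Both proofs use the following result, proved in Appendix 1.

**Proposition 3.** *Under Assumptions 1 and 2,*

$$
\kappa_0=\inf_{\sigma^2\in V}P_{\sigma,0}(\Omega_\nu)>0,\qquad
\kappa=\inf_{(\sigma^2,b)\in V\times\mathscr H(\tilde M)}P_{\sigma,b}(\Omega_\nu)>0.
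$$

## 4. Lower bounds; proof of Proposition 1

### 4.1. Changing the drift

Write $\mathrm{KL}(P,Q)=\int\log(dP/dQ)\,dP$. Relative entropy decreases when both measures are restricted to the partition $\{A,A^c\}$, and the entropy of a Bernoulli law is at most $\log2$. Hence, for every event $A$,

$$
P(A)\log\frac1{Q(A)}\le \mathrm{KL}(P,Q)+\log2. \tag{4.1}
$$

**Lemma 1.** *Let $\sigma^2\in V$ and $b\in\mathscr H(M)$. For every event $A$ of the path space,*

$$
P_{\sigma,0}(A)\log\frac1{P_{\sigma,b}(A)}\le\Gamma(M):=\log2+\frac{M^2(1+x_0^2+M_1)}{2M_0}.
$$

*Proof.* The function $b/\sigma$ is bounded along each continuous path. By Girsanov's theorem (Liptser and Shiryayev 1977, Chapter 7), the two laws are therefore equivalent, and

$$
\mathrm{KL}(P_{\sigma,0},P_{\sigma,b})=\frac12\,\mathrm E_{\sigma,0}\int_0^1\frac{b^2(t,X_t)}{\sigma^2(X_t)}\,dt.
$$

Now use $\mathrm E_{\sigma,0}X_t^2\le x_0^2+M_1$ and (4.1). □

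### 4.2. Control of the relative entropy

For $\sigma^2\in V$, let $F_\sigma$ solve $F_\sigma'=\sigma(F_\sigma)$ with $F_\sigma(0)=x_0$. It is an increasing $\mathscr C^2$ diffeomorphism of $\mathbb R$. By Itô's formula, $F_\sigma(W_t)$ solves (1.1) with drift

$$
b_\sigma=\tfrac12\sigma\sigma'=\tfrac14(\sigma^2)'\in\mathscr H(M_2/4).
$$

Let $Q_\sigma$ be the law of $X^{(n)}$ under $P_{\sigma,b_\sigma}$, that is, the law of $(F_\sigma(W_{i/n}))_{0\le i\le n}$.

**Lemma 2.** *If $\sigma^2,\sigma_0^2\in V$ and $\|\sigma/\sigma_0-1\|_\infty\le\varepsilon\le\frac12$, then $\mathrm{KL}(Q_\sigma,Q_{\sigma_0})\le\frac32n\varepsilon^2$.*

*Proof.* Apply the bijection $F_{\sigma_0}^{-1}$ to each coordinate. We then have to compare the Markov chains $(G(W_{i/n}))_i$ and $(W_{i/n})_i$, where $G=F_{\sigma_0}^{-1}\circ F_\sigma$. Note that $G(0)=0$ and $G'=(\sigma/\sigma_0)\circ F_\sigma$. By the chain rule for relative entropy, it suffices to bound the contribution of each step by $\frac32\varepsilon^2$.

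Given $W_{i/n}=w$, the next increment of the first chain, multiplied by $\sqrt n$, has the law of $\xi+g(\xi)$. Here $\xi\sim\mathcal N(0,1)$ and

$$
g(z)=\sqrt n\,\{G(w+z/\sqrt n)-G(w)\}-z,\qquad g(0)=0,\quad |g'|\le\varepsilon.
$$

For the second chain, the rescaled increment is standard normal. If $\phi$ is the standard normal density, the density of $\xi+g(\xi)$ at $z+g(z)$ equals $\phi(z)/(1+g'(z))$. The contribution of the step is therefore

$$
\mathrm E\big\{\xi g(\xi)+\tfrac12g(\xi)^2-\log(1+g'(\xi))\big\}
=\mathrm E\big\{g'(\xi)-\log(1+g'(\xi))\big\}+\tfrac12\mathrm E\,g(\xi)^2,
$$

because $\mathrm E\,\xi g(\xi)=\mathrm E\,g'(\xi)$. Finally, $u-\log(1+u)\le u^2$ for $|u|\le\frac12$, and $|g(\xi)|\le\varepsilon|\xi|$. □

### 4.3. Completion of proof of Proposition 1

Put $\Gamma=\Gamma(M_2/4)$, $\Lambda=16\exp(2\Gamma/\kappa_0)$ and $d=\lceil\Lambda n^{1/(1+2s)}\rceil$. Fix a non-zero $\mathscr C^\infty$ function $\psi$ supported in $]0,1[$, with $|\psi|\le1$. With $\sigma_0^2=f_0$ from Assumption 3, define

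$$
\sigma_\theta^2(x)=\sigma_0^2(x)+\gamma d^{-s}\sum_{k=0}^{d-1}\theta_k\psi(dx-k),\qquad\theta\in\{-1,1\}^d.
$$

Since $s\ge1$, the perturbation, its derivative and its Besov norm are all bounded by $C\gamma$ (see (A.4)). We can thus fix $\gamma\in\,]0,M_0/2]$, independently of $n$, so that every $\sigma_\theta^2$ lies in $V$. Then $\|\sigma_\theta/\sigma_0-1\|_\infty\le d^{-s}/2$, and Lemma 2 gives

$$
\mathrm{KL}(Q_{\sigma_\theta},Q_{\sigma_0})+\log2\le nd^{-2s}+1\le 2d/\Lambda. \tag{4.2}
$$

Let $\hat\sigma_n^2$ be any estimator. Set $\rho=\frac14\gamma d^{-s}\|\psi\|_p$ and $A_\theta=\{\|\hat\sigma_n^2-\sigma_\theta^2\|_p<\rho\}$. If $\theta$ and $\theta'$ differ in $H$ coordinates, then

$$
\|\sigma_\theta^2-\sigma_{\theta'}^2\|_p=8\rho\,(H/d)^{1/p}.
$$

So $A_\theta$ and $A_{\theta'}$ can intersect only if $H<d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. Hence $\sum_\theta1_{A_\theta}\le2^de^{-d/8}$, and some $\theta$ satisfies

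$$
Q_{\sigma_0}(A_\theta)\le e^{-d/8}.
$$

For this $\theta$, (4.1) and (4.2) give $Q_{\sigma_\theta}(A_\theta)\le16/\Lambda$. Lemma 1, applied with the drift $b_{\sigma_\theta}$, then gives

$$
P_{\sigma_\theta,0}(A_\theta)\le\frac{\Gamma}{\log(\Lambda/16)}=\frac{\kappa_0}2.
$$

Consequently $P_{\sigma_\theta,0}(A_\theta\mid\Omega_\nu)\le\frac12$. Since $0\in\mathscr H(\tilde M)$, we obtain $R_n(\hat\sigma_n^2)\ge\rho^p/2$. As $d\le2\Lambda n^{1/(1+2s)}$, this proves the proposition. □

## 5. Upper bounds; proof of Proposition 2

Write $f=\sigma^2$, and let $\mathrm P$ and $\mathrm E$ refer to (1.1) with coefficients $(\sigma,b)$ and filtration $(\mathscr F_t)$. We may assume $m\ge1$. Indeed $m=0$ for only finitely many $n$, and the risk is then at most $M_1^p$. In particular $N\asymp n$.

Fix $x\in D$ and put $w_i=N^{-1}K_j(x,z_i)$ for $i\in I$, and $w_i=0$ otherwise. Each $w_i$ is $\mathscr F_{i/n}$-measurable. The points $z_i$ are at least $1/N$ apart. By (A.2), at most $CN2^{-j}$ weights are non-zero, and each has modulus at most $C2^j/N$. Thus, on every path,

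$$
\sum_i|w_i|\le C,\qquad\sum_iw_i^2\le v:=C\,2^j/n\asymp\delta_n^2. \tag{5.1}
$$

Define

$$
U_i=\int_{i/n}^{(i+1)/n}\sigma(X_t)\,dW_t,\qquad
\epsilon_i=nU_i^2-n\int_{i/n}^{(i+1)/n}f(X_t)\,dt.
$$

Then $\hat\sigma_n^2(x)-P_jf(x)=S_1+S_2+S_3$, where

$$
S_1=\sum_{i}w_i\epsilon_i,\qquad
S_2=\sum_{i\in I}w_i\{Y_i-\epsilon_i-f(z_i)\},\qquad
S_3=\sum_{i\in I}w_if(z_i)-P_jf(x).
$$

### 5.1. Oscillation of the path

Let

$$
\beta=\sup_{t\le1}|b(t,X_t)|,\qquad
\omega=\max_{i<n}\ \sup_{i/n\le t\le(i+1)/n}|X_t-X_{i/n}|.
$$

By linear growth and Gronwall's lemma, every moment of $\beta$ is bounded uniformly over the class. Applying the Burkholder–Davis–Gundy inequality on each of the $n$ time intervals gives, for $q\ge2$,

$$
\mathrm E(\omega/h)^q\le C_q\,n\,(nh^2)^{-q/2}.
$$

Since $nh^2\asymp n^{1/(1+2s)}$, we can fix $q\ge2p$ so large that the right-hand side is at most $C\delta_n^p$. It follows that

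$$
\mathrm E\,\omega^{2p}\le C\delta_n^{2p},\qquad \mathrm P(\omega\ge h/4)\le C\delta_n^p. \tag{5.2}
$$

### 5.2. The three error terms

*The term $S_1$.* Let $q=\max(p,2)$. We have $\mathrm E(\epsilon_i\mid\mathscr F_{i/n})=0$. Since $\sigma$ is bounded, we also have $\mathrm E(|\epsilon_i|^q\mid\mathscr F_{i/n})\le C$. Burkholder's inequality, Hölder's inequality and (5.1) yield

$$
\mathrm E|S_1|^q\le C\,\mathrm E\Big(\sum_iw_i^2\epsilon_i^2\Big)^{q/2}
\le Cv^{q/2-1}\,\mathrm E\sum_iw_i^2|\epsilon_i|^q\le Cv^{q/2}.
$$

Hence $\mathrm E|S_1|^p\le C\delta_n^p$.

*The term $S_2$.* The increment $X_{(i+1)/n}-X_{i/n}$ has modulus at most $\omega$ and differs from $U_i$ by at most $\beta/n$. Therefore $|Y_i-nU_i^2|\le2\beta\omega+\beta^2/n$. For $i\in I$ and $t\in[i/n,(i+1)/n]$, we also have $|f(X_t)-f(z_i)|\le M_2(\omega+h)$. By (5.1),

$$
|S_2|\le C\{h+(1+\beta)\omega+\beta^2/n\}.
$$

The Cauchy–Schwarz inequality and (5.2) give $\mathrm E|S_2|^p\le C\delta_n^p$.

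*The term $S_3$.* By (5.1) and (A.2), $|S_3|\le C$ on every path. Suppose now that $\Omega_\nu$ occurs and that $\omega<h/4$. The path spends a time at least $\nu h/2$ in the middle half of each box $C_\lambda$. If $t$ is such a time and $i/n\le t<(i+1)/n$, then $X_{i/n}\in C_\lambda$. So each box receives at least $n\nu h/2\ge m$ observations, and every grid point is used. Consequently

$$
S_3=\int u\,d\mu-\int_0^1u(y)\,dy,\qquad u(y)=K_j(x,y)f(y),
$$

where $\mu$ puts mass $1/N$ at each $z_{\lambda,l}$.

Within each box, the distribution function of $\mu$ falls behind that of Lebesgue measure by at most a further $1/N$. Hence $|\mu([0,y])-y|\le1/(Nh)$ on $D$. Integration by parts and (A.2) give

$$
|S_3|\le\frac1{Nh}\Big(|u(1)|+\int_0^1|u'|\Big)\le\frac{C2^j}{Nh}\le C\delta_n.
$$

Together with (5.2), this shows that $\mathrm E(|S_3|^p1_{\Omega_\nu})\le C\delta_n^p$.

### 5.3. Completion of proof of Proposition 2

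The three bounds are uniform in $x$, so we may integrate them over $D$. By (A.3), $\|P_jf-f\|_p\le C2^{-js}\le C\delta_n$. Therefore

$$
\mathrm E\big(\|\hat\sigma_n^2-\sigma^2\|_p^p\,1_{\Omega_\nu}\big)\le C\delta_n^p.
$$

Dividing by $\mathrm P(\Omega_\nu)\ge\kappa$ completes the proof. □

## 6. Further remarks

### 6.1. Note on Assumption 3

For both norms displayed in Section A.2, a positive constant $c$ has norm $c$, and $\|f\|_{sp\infty}\ge\int_Df$. Assumption 3 therefore holds, with a constant $f_0$, whenever $M_0<\min(M_1,M_3)$ and $M_2>0$. If either condition fails, every member of $V$ is constant on $D$, and the problem is no longer nonparametric.

### 6.2. Other intervals and levels

An affine change of variable reduces any compact interval $D$ to $[0,1]$. It replaces $\nu$ by $\nu|D|$ and changes only the constants. The condition $\nu|D|<1$ cannot be relaxed: $L$ is continuous with total integral 1, so $\Omega_\nu$ is a null event when $\nu|D|\ge1$.

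## Appendix 1

### A.1. Proof of Proposition 3

By Lemma 1, $\kappa\ge\exp\{-\Gamma(\tilde M)/\kappa_0\}$. It therefore suffices to treat $b=0$.

We use the first Ray–Knight theorem (Ray 1963; Knight 1963; see Borodin and Salminen 2002, Part I, Chapter V).

> Let $\ell^x$ be the occupation density of a Brownian motion started at 0 and stopped on first reaching $a>0$. Then $(\ell^{a-y})_{0\le y\le a}$ has the law of $(|Z_y|^2)_{0\le y\le a}$, where $Z$ is a planar Brownian motion started at the origin. Given this process, $(\ell^{-y})_{y\ge0}$ is a squared Bessel process of dimension 0 started at $\ell^0$.

Half of the latter process is a continuous local martingale absorbed at 0, with total quadratic variation $\int_{-\infty}^0\ell^x\,dx$. Conditionally on $(\ell^x)_{x\ge0}$, this integral thus has the law of the Brownian first passage time over the distance $\ell^0/2$.

Since $\nu<1$, we can choose $\eta>0$ such that, with $a=1+\eta$,

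$$
2\eta+a(\sqrt\nu+2\eta)^2\le1. \tag{A.1}
$$

Let $B$ be a Brownian motion started at $x_0$, and let $\tau$ be the inverse of $u\mapsto\int_0^u\sigma^{-2}(B_t)\,dt$. Then $X_t=B_{\tau(t)}$ has law $P_{\sigma,0}$.

Let $S$ be the first time that $B$ hits 0, and $T$ the first time after $S$ that it hits $a$. Let $\ell^x$ be the occupation density of $B$ over $[S,T]$. Define

$$
g(y)=(\sqrt\nu+\eta)\,\sigma(a-y)\min(y/\eta,1),\qquad0\le y\le a,
$$

and consider the events

$$
A_1=\{S\le\eta M_0\},\qquad
A_2=\Big\{\sup_{0\le y\le a}\big|\sqrt{\ell^{a-y}}-g(y)\big|\le\eta\sqrt{M_0}\Big\},\qquad
A_3=\Big\{\int_{-\infty}^0\ell^x\,dx\le\eta M_0\Big\}.
$$

*The three events together imply $\Omega_\nu$.* On $A_2$ we have

$$
\frac{\ell^x}{\sigma^2(x)}\le(\sqrt\nu+2\eta)^2\quad\text{on }[0,a],\qquad
\frac{\ell^x}{\sigma^2(x)}\ge\nu\quad\text{on }D.
$$

On $A_1\cap A_2\cap A_3$, the first inequality and (A.1) give $\int_0^T\sigma^{-2}(B_t)\,dt\le1$, that is, $T\le\tau(1)$. By the time change, $L^x\ge\ell^x/\sigma^2(x)\ge\nu$ on $D$.

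*Their joint probability is bounded below uniformly in $\sigma$.* The event $A_1$ has a positive probability that does not depend on $\sigma$. By the strong Markov property, it is independent of $\ell$.

Next, $g(0)=0$, and the Lipschitz constant of $g$ is bounded uniformly over $V$. The Ray–Knight theorem, the Cameron–Martin formula and the symmetry of $Z$ give

$$
\mathrm P(A_2)\ge\mathrm P\Big(\sup_{y\le a}|Z_y-(g(y),0)|\le\eta\sqrt{M_0}\Big)
\ge e^{-\frac12\int_0^ag'^2}\,\mathrm P\Big(\sup_{y\le a}|Z_y|\le\eta\sqrt{M_0}\Big).
$$

The right-hand side is bounded below by a positive constant.

Finally, $\ell^0\le M_1$ on $A_2$. So $\mathrm P(A_3\mid A_2)$ is at least the probability that a standard Brownian motion reaches $M_1/2$ by time $\eta M_0$. Hence $\kappa_0>0$. □

### A.2. Wavelets and Besov spaces

Fix an integer $r>s$. We use the compactly supported orthonormal scaling functions on $[0,1]$ of Cohen *et al.* (1993), chosen of class $\mathscr C^r$, at levels $j\ge J$. At level $j$, their supports have length $O(2^{-j})$ and bounded overlap. Moreover $|\varphi_{jk}|\le C2^{j/2}$ and $|\varphi_{jk}'|\le C2^{3j/2}$. Hence

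$$
|K_j(x,y)|+2^{-j}|\partial_yK_j(x,y)|\le C2^j\,1_{|x-y|\le C2^{-j}}. \tag{A.2}
$$

Let $\Delta_t^r$ be the $r$th difference operator with step $t$. The space $B_{sp\infty}(D)$ is defined by either of the equivalent norms

$$
\|f\|_p+\sup_{0<t<1/r}t^{-s}\|\Delta_t^rf\|_{L_p([0,1-rt])},\qquad
\|P_Jf\|_p+\sup_{j\ge J}2^{js}\|P_{j+1}f-P_jf\|_p
$$

(Meyer 1990; Cohen *et al.* 1993). Propositions 1–3 hold for any norm equivalent to these. Summing a geometric series in the second norm gives

$$
\|f-P_jf\|_p\le C2^{-js}\|f\|_{sp\infty}. \tag{A.3}
$$

Lastly, let $u(x)=d^{-s}\sum_k\theta_k\psi(dx-k)$, as in Section 4.3. The summands have disjoint supports, so $\|u^{(l)}\|_\infty\le Cd^{\,l-s}$ for $0\le l\le r$. Thus $|\Delta_t^ru|\le Cd^{-s}\min\{1,(dt)^r\}\le Ct^s$. Since $s\ge1$, we conclude that, uniformly in $d$ and $\theta$,

$$
\|u\|_\infty+\|u'\|_\infty+\|u\|_{sp\infty}\le C. \tag{A.4}
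$$

## References

Borodin, A.N. and Salminen, P. (2002) *Handbook of Brownian Motion: Facts and Formulae*, 2nd edn. Basel: Birkhäuser.

Chorowski, J. (2014) $L^2$ error bounds for the Florens-Zmirou estimator. Notes, Humboldt-Universität zu Berlin.

Chorowski, J. (2018) Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli*, **24**, 2934–2990.

Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**, 54–81.

Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007) Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli*, **13**, 514–543.

Dacunha-Castelle, D. and Florens-Zmirou, D. (1986) Estimation of the coefficients of a diffusion from discrete observations. *Stochastics*, **19**, 263–284.

Duchi, J.C. and Wainwright, M.J. (2013) Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

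Ella-Mintsa, E.-M. (2025) Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.

Florens-Zmirou, D. (1993) On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.*, **30**, 790–804.

Gerchinovitz, S., Ménard, P. and Stoltz, G. (2020) Fano's inequality for random variables. *Statist. Sci.*, **35**, 178–201.

Hoffmann, M. (1999) $L_p$ estimation of the diffusion coefficient. *Bernoulli*, **5**, 447–481.

Hoffmann, M. (2001) On estimating the diffusion coefficient: parametric versus nonparametric. *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 339–372.

Knight, F.B. (1963) Random walks and a sojourn density process of Brownian motion. *Trans. Amer. Math. Soc.*, **109**, 56–86.

Liptser, R.S. and Shiryayev, A.N. (1977) *Statistics of Random Processes I: General Theory*. Berlin: Springer-Verlag.

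Meyer, Y. (1990) *Ondelettes et Opérateurs I*. Paris: Hermann.

Ray, D. (1963) Sojourn times of diffusion processes. *Illinois J. Math.*, **7**, 615–630.

Ribordy, M. (2026) Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.

Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, **6**, 587–600.
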